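\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\Loss}{\mathcal L}
\newcommand{\Seg}{\mathcal S}
\newcommand{\OO}{\mathcal O}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Hess}{\operatorname{Hess}}

\title{Critical Points of Linear Convolutional Networks\\ for All Sample Sizes and Signal Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

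\begin{abstract}
We study the squared error loss of single-channel linear convolutional networks with arbitrary strides, on signals of any dimension, and with any number of generic training samples. Kohn, Mont\'ufar, Shahverdi, and Trager proved that the nonzero critical points are regular points of the parametrization and give smooth interior points of the function space. They assumed one-dimensional signals, strides larger than one, and at least as many samples as the end-to-end filter has entries. We determine exactly for which architectures and sample sizes their conclusion holds. At positive loss, one sample suffices, and the only obstruction is a repeated factor in two layers of the same type. We also prove that the nonzero critical points of positive loss are nondegenerate up to rescaling, we count their complex counterparts, and we show that gradient flow converges to a local minimum from almost every initialization.
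\end{abstract}

\section{Introduction}

\emph{Linear convolutional networks (LCNs)} are compositions of convolutions with no activation in between. Composing convolutions amounts to multiplying polynomials, so an LCN represents a family of polynomials with a prescribed factorization pattern \cite{KMMT}. This function space can have singularities and a boundary, and its parametrization can drop rank. Each of these features can create equilibria of gradient descent. Following \cite{TKB}, one separates \emph{pure} critical points, which are critical on the function space, from \emph{spurious} ones, which are caused by the parametrization. For one-dimensional signals and stride one, spurious critical points occur and can be local minima \cite{KMMT}.

Our starting point is the theorem of Kohn, Mont\'ufar, Shahverdi, and Trager \cite[Theorem~2.12]{KMST}. For one-dimensional signals, strides larger than one, and $N\ge k$ generic samples, it says that all critical points with nonzero end-to-end filter are pure. Here $k$ is the size of that filter, which grows exponentially with the depth. For the same architectures, Shahverdi \cite[Theorem~4.1]{Sha} counted the complex critical points when $N$ is at least the input size. Diederen, Rauhut, and Terstiege \cite{DRT} proved convergence of gradient flow on one-dimensional signals when the loss controls the norm of the end-to-end filter. Achour, Kohn, and Rauhut \cite{AKR} showed that, under the hypotheses of \cite{KMST}, the limit is almost always pure. They also studied identifiability and the tangent kernel for higher-dimensional signals. Networks with monomial activations and large datasets are treated in \cite{SMK}.

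With few samples, the loss is a degenerate quadratic function of the end-to-end filter. Marchetti, Connelly, Breiding, and Kohn \cite{MCBK} analyzed such problems on the smooth locus of a variety for a generic degenerate quadratic form. They left singularities aside, and they point out that forms arising from training data need not be generic.

In this paper, we remove the assumptions on the sample size, the signal dimension, and the strides. For every $N\ge1$, each nonzero critical point of positive loss is pure unless two layers of the same type repeat a factor (Theorem~\ref{thm:main}). This leads to a necessary and sufficient condition for the conclusion of \cite{KMST} (Theorem~\ref{thm:sharp}). For example, with $L\ge2$ layers of filter size $3$ and stride $2$, and output size $d$, the hypothesis $N\ge 2^{L+1}-1$ is replaced by the optimal one, $Nd\ge 2L+1$. We also extend the count of \cite{Sha} and the convergence theorem of \cite{AKR} to all architectures and sample sizes (Theorems~\ref{thm:count} and~\ref{thm:flow}).

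Two observations drive the proofs. First, varying the inputs while keeping a nonzero residual fixed moves the gradient in function space in every direction, however few samples there are. Second, a family of parameters can contain such critical points for generic data only if no first-order change of a layer disturbs the factorization pattern of the end-to-end polynomial. This condition is very restrictive, and it spares us from describing all critical points of the parametrization.

\medskip
Section~\ref{sec:main} states the results. Section~\ref{sec:data} develops the first observation and Section~\ref{sec:param} the second. We classify the critical points of the loss in Section~\ref{sec:loss}, count them in Section~\ref{sec:count}, and treat gradient flow in Section~\ref{sec:flow}. Table~\ref{tab:notation} collects the notation.

\section{Main results}\label{sec:main}

We consider single-channel convolutions without padding on signals with $D\ge1$ axes. Formats and strides lie in $\mathbb Z_{>0}^D$, and operations on them are componentwise. We write $k^{(a)}$ for the entries of a format $k$ and $|k|$ for their product. The convolution with filter $w\in\RR^k$, stride $s$, and output format $d$ is
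\[
\alpha_{w,s}(\mathtt x)[i]=\sum_{0\le j<k}w[j]\,\mathtt x[is+j],\qquad 0\le i<d,
\]
where the input $\mathtt x$ has format $d_0=s(d-1)+k$.

An \emph{architecture} consists of filter formats $k_1,\dots,k_L$ with $|k_l|>1$ and strides $s_1,\dots,s_L$. Put $S_l=s_1\cdots s_{l-1}$. The composition of the layers is a convolution of format $k=1+\sum_lS_l(k_l-1)$ and stride $s=s_1\cdots s_L$. To a filter $w$ of any format $\kappa$ we attach the polynomial
\[
\pi_S(w)=\sum_{0\le j<\kappa}w[j]\,x^{S(\kappa-1-j)}y^{Sj},\qquad x=(x_1,\dots,x_D),\quad y=(y_1,\dots,y_D).
\]
It is homogeneous in each pair $(x_a,y_a)$. Let $V_l=\pi_{S_l}(\CC^{k_l})$ and $V=\pi_1(\CC^k)$. We identify the filter $w_l$ with $P_l=\pi_{S_l}(w_l)$, and end-to-end filters with elements of $V$. The parametrization of the network is then
\[
\mu(\theta)=P_1\cdots P_L,\qquad \theta=(P_1,\dots,P_L);
\]
see \cite{KMMT,AKR}. The \emph{function space} $\M$ is the image of the real parameters, and $\overline\M$ is its Zariski closure. By unique factorization, a nonzero filter has only finitely many preimages up to rescaling the layers. Hence
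\[
n:=\dim\M=1+\sum_{l=1}^L(|k_l|-1).
\]

Fix an output format $d$ and a number $N\ge1$ of samples, and let $m:=N|d|$ be the number of scalar labels. The \emph{data} are $X=(X_1,\dots,X_N)\in(\RR^{d_0})^N$ and $Y\in\RR^m$. The loss is
\[
\Loss(\theta)=\|Y-\chi_X\mu(\theta)\|^2,\qquad\text{where }\chi_X(w)=\big(\alpha_{w,s}(X_\nu)\big)_{\nu=1}^N.
\]
A statement holds for \emph{generic} data if it holds outside a proper algebraic subset.

\begin{definition}
Let $\theta$ be a real parameter with $\mu(\theta)\ne0$. We call $\theta$ \emph{pure} if it is a regular point of $\mu$, that is, $\rank d_\theta\mu=n$, and $\mu(\theta)$ is a smooth point of $\overline\M$ in the relative interior of $\M$. If $\theta$ is a critical point of $\Loss$, we call it \emph{nondegenerate} if the Hessian has rank $n$, so that its kernel consists only of the rescaling directions.
\end{definition}

The obstruction to purity can be read off from the architecture.

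\begin{definition}
A layer is \emph{axial}, along the axis $a$, if $k_l^{(a)}$ is the only entry of $k_l$ larger than one. Two distinct layers $l,l'$ are \emph{twins} if
\begin{itemize}
\item both are axial along the same axis $a$, and $S_l^{(a)}=S_{l'}^{(a)}$; or
\item neither is axial, and $V_l=V_{l'}$.
\end{itemize}
A tuple of nonzero filters has a \emph{collision} if the polynomials of two axial twins have a nonconstant common factor, or those of two non-axial twins are proportional.
\end{definition}

Colliding twins share a factor $F$. In the axial case we may take $F$ to be a binomial in $x_a^S,y_a^S$, where $S=S_l^{(a)}$; such binomials are called \emph{hyperroots} in \cite{KMST}. Moving the two copies of $F$ in opposite directions preserves their product to first order. Thus a tuple with a collision is never regular.

\begin{example}\label{ex:twins}
For $D=1$, all layers are axial. There are no twins exactly when $s_1,\dots,s_{L-1}>1$, that is, when the architecture is \emph{reduced} in the sense of \cite{KMST}. A tuple of nonzero filters has a collision exactly when it is a critical point of the parametrization of one of the stride-one sub-architectures.

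For $D=2$ and stride one, a $3\times3$ layer and a $5\times5$ layer are not twins, although layers of sizes $3$ and $5$ are twins for $D=1$. Two $3\times3$ layers of stride one are twins, and they collide when their filters are proportional.
\end{example}

Let $\mathcal B\subseteq\M\setminus\{0\}$ be the set of nonzero filters $\mu(\theta)$ with $\theta$ not pure, and put $\beta:=\dim\mathcal B$, with $\dim\emptyset=-1$. Critical values, singular points, and boundary points all form sets of dimension less than $n$. Therefore $\beta\le n-1$.

\begin{theorem}\label{thm:main}
Consider any architecture and any $N\ge1$. For generic data, the following hold.
\begin{enumerate}
\item[a)] Every critical point $\theta$ of $\Loss$ with $\mu(\theta)\ne0$ and $\Loss(\theta)\ne0$ is nondegenerate, and it is either pure or has a collision.
\item[b)] If $m>\beta$, in particular if $m\ge n$, then every $\theta$ with $\Loss(\theta)=0$ is pure.
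\end{enumerate}
\end{theorem}

For $D=1$ and $N\ge k$ we have $m\ge n$, so this contains \cite[Theorem~2.12]{KMST}, by Example~\ref{ex:twins}. Neither the collisions in a) nor the bound in b) can be removed.

\begin{theorem}\label{thm:sharp}
The property that all critical points with $\mu(\theta)\ne0$ are pure holds for generic data if and only if there are no twins and $m>\beta$. More precisely:
\begin{enumerate}
\item[a)] If $m\le\beta$, then for a nonempty open set of data there is a non-pure $\theta$ with $\mu(\theta)\neq0$ and zero loss.
\item[b)] If $m>\beta$ and there are twins, then for a nonempty open set of data there is a nondegenerate local minimum of positive loss that has a collision.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:1d}
Consider a reduced architecture with $D=1$ and $L\ge2$, and let $s_{\min}=\min_{l<L}s_l$. If
\[
Nd\ge n-s_{\min}+2,
\]
then for generic data all critical points with $\mu(\theta)\ne0$ are pure. This bound is also necessary if some layer $l<L$ satisfies $k_l>s_l=s_{\min}$.
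\end{corollary}

The location of the critical points depends on the strides and the shapes of the filters. Their number over $\CC$ does not. We extend $\Loss$ to complex parameters as a polynomial, and we call $Y-\chi_X\mu(\theta)$ the \emph{residual}.

\begin{theorem}\label{thm:count}
Consider any architecture, any $N\ge1$, and generic data. Up to rescaling the layers, the number of complex critical points with $\mu(\theta)\ne0$ and nonzero residual is the coefficient of $\prod_lh_l^{|k_l|-1}$ in
\[
\Big(\sum_{i=0}^{m-2}h^i\Big)\,\frac{\prod_{l=1}^L(1+h-h_l)^{|k_l|}}{(1+h)^{L-1}},\qquad h=h_1+\dots+h_L.
\]
\end{theorem}

The summands are the polar degrees of the Segre variety $\prod_l\PP^{|k_l|-1}$. For $m>n$ all of them occur, and the sum is the generic Euclidean distance degree \cite[Theorem~5.4]{DHOST}, in agreement with \cite{Sha}. Partial sums of polar degrees were obtained for generic degenerate quadratic forms in \cite[Theorem~3.13]{MCBK}. Theorem~\ref{thm:count} establishes such a formula for the forms that come from convolutional data, with collisions included in the count.

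\begin{example}
For $D=1$ and filter sizes $(3,2)$, the polar degrees are $0,3,4,3$. The count is $0$ for $m\le2$, then $3$ for $m=3$, $7$ for $m=4$, and $10$ for $m\ge5$. If $s_1>1$, all real points among these are pure. If $s_1=1$ and $m\ge5$, three of the ten points are factorizations of the least squares cubic, and the other seven are collisions, as in an example computed in \cite{KMMT}.
\end{example}

Our last result concerns the gradient flow $\dot\theta=-\nabla\Loss(\theta)$. When $m<n$, the loss need not be coercive on $\M$, so even boundedness of the trajectories requires an argument.

\begin{theorem}\label{thm:flow}
Consider any architecture, any $N\ge1$, and generic data. Gradient flow converges from every initialization. For Lebesgue-almost every initialization, the limit is a local minimum with $\mu(\theta)\neq0$ that is pure or has a collision. In particular, if there are no twins, the limit is almost always pure, even when $m\le\beta$.
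\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$V_l,\ V$ & polynomial spaces of layer $l$ and of the network; $\dim V=|k|$\\
$n,\ m$ & dimension of $\M$; number $N|d|$ of scalar labels\\
$\beta$ & dimension of the set $\mathcal B$ of nonzero filters with a non-pure preimage\\
$\Seg,\ \Sigma$ & nonzero rank-one tensors in $\bigotimes_lV_l$; their projectivization\\
$f,\ T_p$ & the map $\chi_X\circ\mu$; the image of $d_p\mu$\\
$g_{X,R}$ & the functional $P\mapsto\langle R,\chi_XP\rangle$ on $V$\\
$\Lambda$ & pairs $(p,g)\in\Seg\times V^*$ with $g(T_p)=0$\\
\bottomrule
\end{tabular}
\caption{Notation used in the proofs.}\label{tab:notation}
\end{table}

\section{Residuals and generic data}\label{sec:data}

We work over $\CC$ unless stated otherwise, and $\langle\cdot,\cdot\rangle$ is the standard bilinear form on $\CC^m$. Since real points are Zariski dense, a statement for generic complex data also holds for generic real data. We use the algebraic versions of the theorems of Sard and Bertini \cite[III, \S10]{Har}.

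To remove the rescalings, we pass from $\theta$ to the tensor $p=P_1\otimes\dots\otimes P_L$. The nonzero tensors of this form make up a smooth $n$-dimensional variety $\Seg$, the punctured cone over $\Sigma=\prod_l\PP(V_l)$. On $\{\mu\ne0\}$, the map $\theta\mapsto p$ is a submersion onto $\Seg$ through which $\mu$ and $\Loss$ factor. We may therefore test regularity, criticality, and nondegeneracy on $\Seg$. The map $\mu:\Seg\to V\setminus\{0\}$ has finite fibers and is the restriction of a linear map.

Put $f=\chi_X\circ\mu$ and $T_p=\im d_p\mu$, and note that $\mu(p)\in T_p$. For $R\in\CC^m$, define $g_{X,R}\in V^*$ by $g_{X,R}(P)=\langle R,\chi_XP\rangle$. A point $p$ with residual $R=Y-f(p)$ is critical for $\Loss$ exactly when $(p,g_{X,R})$ lies in
\[
\Lambda:=\{(p,g)\in\Seg\times V^*: g(T_p)=0\}.
\]
The next lemma is a reformulation of the fact that a nonzero convolution has full rank; compare \cite{SMK}.

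\begin{lemma}\label{lem:onto}
If $R\ne0$, the linear map $X\mapsto g_{X,R}$ is onto $V^*$. The same holds over $\RR$.
\end{lemma}

\begin{proof}
Suppose that $P=\pi_1(w)$ is annihilated by all $g_{X,R}$. Choose a sample $\nu$ with $R_\nu\ne0$. The coefficient of $X_\nu[u]$ in $g_{X,R}(P)$ is $\sum_{is+j=u}R_\nu[i]w[j]$. These sums are the coefficients of the product $\pi_s(R_\nu)P$. So this product vanishes, and $P=0$.
\end{proof}

In \cite{KMST}, the inputs are fixed and one bounds the dimension of a union of normal spaces. Letting the inputs vary gives a criterion that does not involve $N$.

\begin{proposition}\label{prop:transfer}
Let $Z\subseteq\Lambda$ be constructible with $\dim Z<|k|$. For generic data, no critical point $p$ with residual $R\ne0$ satisfies $(p,g_{X,R})\in Z$.
\end{proposition}

\begin{proof}
Consider the triples $(p,X,R)$ with $R\ne0$ and $(p,g_{X,R})\in Z$. By Lemma~\ref{lem:onto}, they map onto $Z\times(\CC^m\setminus\{0\})$ with fibers of dimension $N|d_0|-|k|$. They thus form a set of dimension less than $N|d_0|+m$, which is the dimension of the data space. The data to be excluded are the image of this set under $(p,X,R)\mapsto(X,f(p)+R)$.
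\end{proof}

\begin{lemma}\label{lem:bertini}
For generic data, the following hold.
\begin{enumerate}
\item[a)] If $p\in\Seg$, $R\ne0$, and $g_{X,R}(T_p)=0$, then $f(p)$ and $R$ are linearly independent. In particular, $d_pf$ is surjective wherever $f(p)=0$.
\item[b)] No $p\in\Seg$ satisfies $g_{X,Y}(T_p)=0$.
\item[c)] The differential $d_pf$ is surjective wherever $f(p)=Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) The forms $\sigma_X(p,R)=\langle R,f(p)\rangle$ make up a linear system on $\Sigma\times\PP^{m-1}$. It has no base points, by Lemma~\ref{lem:onto}. Let $Q\subseteq\PP^{m-1}$ be the quadric $\langle R,R\rangle=0$, which is smooth or empty. By Bertini's theorem, a generic $\sigma_X$ has no singular zero on $\Sigma\times\PP^{m-1}$, and its restriction to $\Sigma\times Q$ has none either.

Suppose that $g_{X,R}(T_p)=0$ and $f(p)=cR$. The derivative of $\sigma_X$ with respect to $p$ vanishes. Since $\mu(p)\in T_p$, we also have $0=\sigma_X(p,R)=c\langle R,R\rangle$. The derivative in a direction $\dot R$ is $c\langle\dot R,R\rangle$. If $c=0$, we have found a singular zero on $\Sigma\times\PP^{m-1}$. If $c\ne0$, then $[R]\in Q$ and we have found one on $\Sigma\times Q$. Both are impossible.

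b) The forms $g\circ\mu$ with $g\in V^*$ have no base points on $\Sigma$. By Bertini's theorem, a generic $g$ annihilates no $T_p$. The map $(X,Y)\mapsto g_{X,Y}$ is surjective by Lemma~\ref{lem:onto}, so generic data give such a $g$.

c) Apply Sard's theorem to $(p,X)\mapsto(X,\chi_X\mu(p))$.
\end{proof}

For the converse statements we need inputs with prescribed rank.

\begin{lemma}\label{lem:rank}
Let $T\subseteq\RR^k$ be a subspace and $r\le\min(\dim T,m)$. There is a real $X$ such that both $\chi_X$ and $\chi_X|_T$ have rank $r$.
\end{lemma}

\begin{proof}
For $c\in\RR^N$ and $t\in\RR^D$, the inputs $X_\nu[u]=c_\nu t^u$ give $\chi_X(w)=w(t)\,v(c,t)$, where $w(t)=\sum_jw[j]t^j$ and $v(c,t)=(c_\nu t^{is})_{\nu,i}$. The vectors $v(c,t)$ span $\RR^m$, and the functionals $w\mapsto w(t)$ span $T^*$. For $r$ generic pairs $(c,t)$, the $r$ vectors are therefore independent, and so are the $r$ functionals on $T$. Take the sum of the corresponding inputs.
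\end{proof}

\section{Exposed points of the parametrization}\label{sec:param}

By Proposition~\ref{prop:transfer}, we may discard any part of $\Lambda$ of dimension less than $|k|$. What remains lies over families whose dimension equals the rank of $d\mu$. These play the role of the exposed sets of \cite{KMST}, and they are closely related to the higher discriminants of \cite{MS}. We show that their layers factor in a simple way.

\begin{definition}
A point $p=P_1\otimes\dots\otimes P_L\in\Seg$ is \emph{tame} if
\begin{enumerate}
\item[(i)] every $P_l$ is squarefree;
\item[(ii)] $P_l$ is irreducible over $\CC$ for every non-axial layer $l$;
\item[(iii)] $P_l$ and $P_{l'}$ are coprime whenever $l\ne l'$ are not twins.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:tame}
The set of $(p,g)\in\Lambda$ with $p$ not tame has dimension less than $|k|$.
\end{proposition}

\begin{proof}
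The \emph{type} of $p$ records the multidegrees of the distinct irreducible factors $F_1,\dots,F_q$ of $\mu(p)$ and the exponent $e_{lj}$ of $F_j$ in $P_l$. There are finitely many types, and tameness depends only on the type. Fix a type and put $e_j=\sum_le_{lj}\geq 1$. Consider the tuples $(c,F_1,\dots,F_q)$ in which $c\in\CC\setminus\{0\}$, the $F_j$ are pairwise non-proportional irreducible forms of the given multidegrees, and
\[
P_l:=\prod_jF_j^{e_{lj}}\in V_l\quad\text{for all }l.
\]
These tuples form a locally closed set, and $p=c\,P_1\otimes\dots\otimes P_L$ runs through all points of the given type. Partition this set into finitely many smooth irreducible locally closed pieces $\Omega$, such that $d_p\mu$ has constant rank $r$ on $\Omega$ and the map
\[
\Phi:\Omega\to V,\qquad (c,F_1,\dots,F_q)\mapsto\mu(p)=c\prod_jF_j^{e_j},
\]
has constant rank $r'$. Since $\im d\Phi\subseteq T_p$, we have $r'\le r$. The image of $\Omega$ in $\Seg$ has dimension $r'$, because $\mu$ has finite fibers. The part of $\Lambda$ above it has dimension $r'+|k|-r$. It therefore suffices to prove that the type is tame whenever $r'=r$.

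Assume that $r'=r$, and fix a point of $\Omega$. For every layer $l$ and every $H\in V_l$, the vector $H\mu(p)/P_l$ lies in $T_p=\im d\Phi$. So there is a holomorphic curve in $\Omega$ through our point whose velocity satisfies
\begin{equation}\label{eq:log}
\frac H{P_l}=\frac{\dot c}{c}+\sum_je_j\frac{\dot F_j}{F_j}.
\end{equation}
The forms $\dot F_j$ and $F_j$ have the same multidegree. Hence the right side has a pole along $F_j$ exactly when $\dot F_j\notin\CC F_j$, and that pole is simple. We also note that the elements of $V_l$ have no common zero in $(\PP^1)^D$. Indeed, $V_l$ contains each monomial of its multidegree that uses at most one variable from every pair.

\emph{Condition (i).} Given $j$, choose $H\in V_l$ not divisible by $F_j$. The left side of \eqref{eq:log} then has pole order $e_{lj}$ along $F_j$. Thus $e_{lj}\le1$.

\emph{Condition (ii).} If $F_j\nmid P_l$, the left side of \eqref{eq:log} has no pole along $F_j$, so $\dot F_j/F_j$ is constant. Every $H\in V_l$ can therefore be written as
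\begin{equation}\label{eq:H}
H=c'P_l+\sum_{j:\,F_j\mid P_l}e_j\dot F_j\frac{P_l}{F_j},\qquad c'\in\CC.
\end{equation}
A common zero of two distinct factors of $P_l$ would be a zero of every $H\in V_l$. So these factors define disjoint hypersurfaces in $(\PP^1)^D$.

Suppose that $l$ is non-axial and $P_l$ is reducible. Then we can find two distinct factors and two axes $a\ne b$ such that the first factor involves $a$ and the second involves $b$. In the cohomology ring $\mathbb Z[\eta_1,\dots,\eta_D]/(\eta_1^2,\dots,\eta_D^2)$, the product of their classes has a positive coefficient at $\eta_a\eta_b$. Thus the two hypersurfaces meet, a contradiction.

\emph{Condition (iii).} Let $F_j$ divide both $P_l$ and $P_{l'}$. Suppose first that $l$ is non-axial. By (ii), $F_j=P_l$ involves at least two axes. Hence $l'$ is non-axial too, and $P_{l'}=F_j$ on all of $\Omega$. This gives $\dot F_j\in V_{l'}$, and \eqref{eq:H} shows that $V_l\subseteq V_{l'}$. By symmetry $V_l=V_{l'}$, so the layers are twins.

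Suppose now that both layers are axial. They have the same axis $a$, whose variables we denote by $x,y$. If they are not twins, we may assume that $S:=S_l^{(a)}<S':=S_{l'}^{(a)}$. Since $P_{l'}$ is a squarefree form in $x^{S'},y^{S'}$ and $S'>1$, it is divisible by neither $x$ nor $y$. So $F_j$ is proportional to $x-\gamma y$ with $\gamma\ne0$. Let $\zeta$ be a primitive $S'$-th root of unity. Then $x-\zeta\gamma y$ is proportional to another factor $F_{j'}$ of $P_{l'}$. Apply \eqref{eq:log} to
\[
H=\frac{y^SP_l}{x^S-\gamma^Sy^S}\in V_l.
\]
The left side has a pole along $F_j$. It has none along $F_{j'}$, since $\zeta^S\ne1$. Along the curve, the root $\gamma(t)$ of $F_j(t)$ therefore has nonzero derivative at $t=0$, while the root of $F_{j'}(t)$ has derivative zero. But $\zeta\gamma(t)$ is a root of $P_{l'}(t)\in V_{l'}$, whose roots are simple. By continuity it is the root of $F_{j'}(t)$, a contradiction.
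\end{proof}

All fibers of $\Lambda\to\Seg$ have dimension at least $|k|-n$. Thus Proposition~\ref{prop:tame} also shows that a generic point of $\Seg$ is tame. In particular, a generic element of a non-axial $V_l$ is irreducible.

We next introduce coordinates near a tame point $p$, and write $P=\mu(p)$. We split each layer into \emph{atoms}. A non-axial layer has the single atom $F=P_l$, and we put $U_F=V_l$. The atoms of a layer that is axial along $a$ are its $|k_l|-1$ hyperroots $F$, and we put $U_F=\operatorname{span}(x_a^S,y_a^S)$ with $S=S_l^{(a)}$.

By tameness, atoms are squarefree. Moreover, two atoms with a common factor belong to twin layers, are proportional, and have the same space $U_F$. We scale proportional atoms to be equal and write $e_F$ for the number of copies of $F$. Then $p$ has a collision exactly when some $e_F\ge2$.

Choose complements $U_F=\CC F\oplus W_F$. Replace the $i$-th copy of $F$ by $F+G_{F,i}$ with $G_{F,i}\in W_F$, and multiply the tensor by $\lambda$. Simple roots of a binary form depend holomorphically on the form, so $(\lambda,G)$ are local coordinates on $\Seg$, with $p=(1,0)$. They are real coordinates if $p$, the atoms, and the $W_F$ are real. In these coordinates,
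\begin{equation}\label{eq:chart}
\mu(\lambda,G)=\lambda P\prod_F\prod_{i=1}^{e_F}\Big(1+\frac{G_{F,i}}F\Big).
\end{equation}
If $g$ lies in the annihilator $T_p^\perp\subseteq V^*$, then $p$ is a critical point of $g\circ\mu$. Hence the quadratic form $\Hess_p(g\circ\mu)$ does not depend on coordinates.

\begin{lemma}\label{lem:local}
Let $p$ be tame.
\begin{enumerate}
\item[a)] The kernel of $d_p\mu$ is given by $\dot\lambda=0$ and $\sum_iG_{F,i}=0$ for all $F$. In particular, $p$ is regular if and only if it has no collision.
\item[b)] For $g\in T_p^\perp$, the restriction of $\Hess_p(g\circ\mu)$ to this kernel is
\[
-\sum_{F:\,e_F\ge2}\ \sum_{i=1}^{e_F}q_{F,g}(G_{F,i}),\qquad\text{where }q_{F,g}(G)=g(G^2P/F^2).
\]
\item[c)] This restriction is nondegenerate for generic $g\in T_p^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:chart}, we have $d_p\mu(\dot\lambda,G)=P\big(\dot\lambda+\sum_F\sum_iG_{F,i}/F\big)$. If this vanishes, then $F$ divides $\sum_iG_{F,i}$, because distinct atoms are coprime. That sum then lies in $\CC F\cap W_F=0$, and a) follows. For $G$ in the kernel,
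\[
\prod_i\Big(1+\frac{tG_{F,i}}F\Big)=1-\frac{t^2}{2}\sum_i\frac{G_{F,i}^2}{F^2}+O(t^3),
\]
which gives b).

The summand of $F$ in b) is the tensor product of $q_{F,g}$ with the standard form on the sum-zero hyperplane of $\CC^{e_F}$. The latter form is nondegenerate. For c), it is thus enough to find, for each $F$ with $e_F\ge2$, one $g\in T_p^\perp$ such that $q_{F,g}$ is nondegenerate on $W_F$.

Let $z\in\CC^{2D}$ be a zero of $F$ at which $dF$ and all other atoms are nonzero. Choose $v$ with $d_zF(v)\ne0$. For $A\in V$, let $g_z(A)$ be the coefficient of $t^{e_F-2}$ in $A(z+tv)$. All elements of $T_p$ are divisible by $F^{e_F-1}$, so $g_z\in T_p^\perp$. Moreover,
\[
q_{F,g_z}(G)=c_z\,G(z)^2\quad\text{with }c_z\ne0.
\]
The admissible points $z$ are dense in $\{F=0\}$. An element of $W_F$ that vanishes at all of them is divisible by $F$, and hence is zero. We can therefore choose admissible points whose evaluations form a basis of $W_F^*$. The sum of their functionals $g_z$ has the required property.
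\end{proof}

\section{Critical points of the loss}\label{sec:loss}

We first prove the complex version of Theorem~\ref{thm:main}a), which we also need for counting.

\begin{proposition}\label{prop:complex}
For generic data, every critical point $p\in\Seg$ with nonzero residual is tame and nondegenerate. If it has no collision, then it is regular and $\mu(p)$ is a smooth point of the complex Zariski closure of $\M$.
\end{proposition}

\begin{proof}
Let $Z$ be the constructible set of all $(p,g)\in\Lambda$ such that
\begin{enumerate}
\item $p$ is not tame; or
\item $p$ is tame and $\Hess_p(g\circ\mu)$ is degenerate on $\ker d_p\mu$; or
\item $p$ is regular and $\mu(p)$ is singular.
\end{enumerate}
We claim that $\dim Z<|k|$. The first part is covered by Proposition~\ref{prop:tame}. For the second part, the locus where $d_p\mu$ has rank $r$ has dimension at most $r$, by Sard's theorem and the finiteness of the fibers of $\mu$. Above each of its points, the second part has dimension less than $|k|-r$, by Lemma~\ref{lem:local}c). The third part has dimension at most $(n-1)+(|k|-n)$. This proves the claim.

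By Proposition~\ref{prop:transfer}, for generic data we have $(p,g_{X,R})\notin Z$ at every critical point with $R\ne0$. Together with Lemma~\ref{lem:local}a), this proves everything except nondegeneracy.

Consider the section $\Gamma(p,X,R)=d_p(g_{X,R}\circ\mu)$ of the cotangent bundle of $\Seg$, pulled back to the space of triples. Let $I$ be the set of zeros of $\Gamma$ at which $d\Gamma$ is surjective. It is a smooth variety, and if nonempty it has the dimension of the data space.

Take a zero of $\Gamma$ with $R\ne0$ and $(p,g)\notin Z$, where $g=g_{X,R}$. By Lemma~\ref{lem:onto}, varying $X$ produces every covector that vanishes on $\ker d_p\mu$. Varying $p$ along $\ker d_p\mu$ produces covectors with arbitrary restriction to $\ker d_p\mu$, because $\Hess_p(g\circ\mu)$ is nondegenerate there. So this zero lies in $I$.

Under the change of variables $Y=f(p)+R$, the section $-2\Gamma$ becomes $d_p\Loss$. The kernel of the differential of the projection from $I$ to the data space is then the kernel of $\Hess_p\Loss$. By Sard's theorem, generic data are regular values of this projection. Since the dimensions agree, the kernel is zero.
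\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Near a smooth point, $\overline\M$ is a real manifold of dimension $n$. If a real regular point maps there, then $\mu$ is locally a submersion onto this manifold, so the image lies in the relative interior of $\M$. Part a) now follows from Proposition~\ref{prop:complex}.

For b), the data $(X,\chi_Xw)$ with $w\in\mathcal B\cup\{0\}$ form a semialgebraic set of dimension at most $N|d_0|+\max(\beta,0)$. If $m>\beta$, this set lies in a proper algebraic subset of the data space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
If there are no twins and $m>\beta$, Theorem~\ref{thm:main} applies. It remains to prove a) and b). We work over $\RR$.

a) Choose a $\beta$-dimensional manifold $\mathcal B'\subseteq\mathcal B$ and a point $w\in\mathcal B'$. By Lemma~\ref{lem:rank}, some $\chi_X$ maps the tangent space of $\mathcal B'$ at $w$ onto $\RR^m$. Then $(w,X)\mapsto(X,\chi_Xw)$ is a submersion at that point, so its image contains an open set of data.

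b) We first choose a real tame point $p$ with exactly one repeated atom $F$, which occurs once in each of two twin layers. For the axial layers, take atoms $x_a^S-c^Sy_a^S$ with positive constants $c$ that are distinct, except for the two copies of $F$. For the non-axial layers, take generic real polynomials, again except for the repetition. If $F$ is non-axial, we also require that it changes sign on $\RR^{2D}$. This is an open condition, and the difference of two distinct monomials in $U_F$ satisfies it.

Put $P=\mu(p)$. There are real zeros $z_1,\dots,z_b$ of $F$ at which $P/F^2$ is nonzero and whose evaluations span $W_F^*$. In the axial case, take $W_F=\RR y_a^S$ and one point with $(x_a,y_a)=(c,1)$ and generic other coordinates. In the non-axial case, use that the real zeros of an irreducible polynomial that changes sign are Zariski dense in its zero set \cite[Theorem~4.5.1]{BCR}. Define
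\[
g(A)=\sum_{j=1}^b\frac{A(z_j)}{(P/F^2)(z_j)}.
\]
Then $g(T_p)=0$ and $q_{F,g}(G)=\sum_jG(z_j)^2$. By Lemma~\ref{lem:local}b), the form $\Hess_p(g\circ\mu)$ is negative definite on $\ker d_p\mu$.

Let $r=\dim T_p=n-\dim W_F$. The slice $G_{F,1}=G_{F,2}$ has dimension $r$ and consists of collisions. Its image under $\mu$ has dimension $r$ as well, so $r\le\beta<m$. By Lemma~\ref{lem:rank}, there are inputs $X'$ such that $\chi_{X'}$ has rank $r$ and is injective on $T_p$. Choose $R\ne0$ orthogonal to the image of $\chi_{X'}$. By Lemma~\ref{lem:onto}, there are inputs $X''$ with $g_{X'',R}=g$. Set
\[
X=X'+\varepsilon X'',\qquad Y=\chi_XP+R.
\]
Then $g_{X,R}=\varepsilon g$, so $p$ is a critical point of positive loss, and
\[
\tfrac12\Hess_p\Loss(u)=\|\chi_X\,d_p\mu(u)\|^2-\varepsilon\Hess_p(g\circ\mu)(u).
\]
Write $u=u_0+u_1$, with $u_0\in\ker d_p\mu$ and $u_1$ in a fixed complement. There are constants $c_0,C_0>0$ such that, for all small $\varepsilon>0$, the right side is at least
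\[
c_0\|u_1\|^2+\varepsilon\big(c_0\|u_0\|^2-C_0\|u_1\|^2\big).
\]
For small $\varepsilon$, the point $p$ is thus a nondegenerate local minimum.

Fix such an $\varepsilon$. Take a small neighborhood of $p$ that is invariant under exchanging $G_{F,1}$ and $G_{F,2}$. By the implicit function theorem, all nearby data have a unique critical point in this neighborhood, and it is a nondegenerate local minimum of positive loss. The exchange preserves $\mu$, by \eqref{eq:chart}, so it fixes that critical point. Hence the critical point has a collision.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1d}]
We use two facts about reduced architectures from \cite{KMST}. First, the nonzero singular points are the nonzero points of the function spaces with the same strides and with filter sizes $(k'_i)\ne(k_i)$ such that $\sum_{i\ge j}(k'_i-k_i)S_i\ge0$ for all $j$, with equality for $j=1$. They include all nonzero critical values \cite[Theorem~2.9 and the proof of Proposition~5.5]{KMST}. Second, such filter sizes satisfy $\sum_i(k_i-k_i')\ge s_{\min}-1$ \cite[Lemma~6.4]{KMST}. Together, these facts give $\beta\le n-s_{\min}+1$.

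Now let $k_l>s_l=s_{\min}$. Take $k'_l=k_l-s_l$ and $k'_{l+1}=k_{l+1}+1$, and leave the other sizes unchanged. The resulting function space has dimension $n-s_l+1$ and lies in the singular locus of $\overline\M$. On a nonempty open set of its parameters, layer $l+1$ has a real hyperroot. Moving that hyperroot to layer $l$ shows that the product lies in $\M$, and hence in $\mathcal B$. So $\beta=n-s_{\min}+1$. Both assertions follow from Theorem~\ref{thm:sharp}.
\end{proof}

\section{The number of critical points}\label{sec:count}

We realize the critical points as the zeros of a section of a vector bundle. The construction follows the usual description of distance problems by conormal varieties, in which the target is split into a point of the cone and a normal vector \cite{DHOST,MCBK}. Lemma~\ref{lem:bertini} supplies the transversality that is otherwise assumed through general position. Our conventions for Chern classes are those of \cite[Chapter~3]{Ful}.

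Let $h_l$ be the hyperplane class of $\PP(V_l)$, and let $h=\sum_lh_l$. Let $J$ be the bundle of rank $n$ on $\Sigma$ whose fiber at $[p]$ is dual to the tangent space of $\Seg$ at $p$. Differentiating $P_1\otimes\dots\otimes P_L$ gives the exact sequence
\[
0\to\OO(-h)^{\oplus(L-1)}\to\bigoplus_lV_l\otimes\OO(h_l-h)\to J^*\to0.
\]
Therefore
\begin{equation}\label{eq:chern}
c(J)=\frac{\prod_l(1+h-h_l)^{|k_l|}}{(1+h)^{L-1}}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $\rho$ be the hyperplane class of $\PP^{m-1}$. Let $\Pi$ be the bundle of lines in $\OO(-h)\oplus\OO(-\rho)$ over $\Sigma\times\PP^{m-1}$. It is smooth and projective of dimension $n+m-1$. Its points are triples $([p],[R],[p':R'])$ with $p'\in\CC p$ and $R'\in\CC R$ not both zero. The bundle
\[
E=\big(J\otimes\OO(\rho)\big)\oplus\big(\OO_\Pi(1)\otimes(\CC^m/\CC Y)\big)
\]
has rank $n+m-1$. It has a section whose two components are
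\[
R\mapsto\langle R,d_pf(\cdot)\rangle
\qquad\text{and}\qquad
(p',R')\mapsto f(p')+R'\bmod\CC Y.
\]

At a zero of this section, $f(p)$ and $R$ are independent by Lemma~\ref{lem:bertini}a). So $f(p')+R'$ is a nonzero multiple of $Y$, and we scale $(p',R')$ to make it equal to $Y$. Lemma~\ref{lem:bertini}b) excludes $p'=0$, and Lemma~\ref{lem:bertini}c) excludes $R'=0$. Thus $p'\in\Seg$ is a critical point with nonzero residual $R'$. Conversely, each such critical point gives exactly one zero.

Choose a linear form $\varphi$ with $\varphi(Y)=1$. Near a zero, we may identify $\Pi$ with the set of $(p',R')\in\Seg\times(\CC^m\setminus\{0\})$ such that $\varphi(f(p')+R')=1$. There the section is given by the equations $f(p')+R'=Y$ and $\langle R',d_{p'}f\rangle=0$. Eliminating $R'$ leaves $d_{p'}\Loss=0$. By Proposition~\ref{prop:complex}, all zeros are simple.

The number of zeros is therefore the degree of the top Chern class
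\[
c_{n+m-1}(E)=\Big(\sum_{t}c_t(J)\rho^{n-t}\Big)\,\xi^{m-1},\qquad\xi=c_1(\OO_\Pi(1)).
\]
The pushforward of $\xi^{m-1}$ to $\Sigma\times\PP^{m-1}$ is the part of degree $m-2$ of $(1-h)^{-1}(1-\rho)^{-1}$, which is $\sum_{i=0}^{m-2}h^i\rho^{m-2-i}$. Taking the coefficient of $\rho^{m-1}$, we obtain
\[
\sum_{i=0}^{m-2}\int_\Sigma c_{n-1-i}(J)\,h^i.
\]
By \eqref{eq:chern}, this is the stated coefficient.
\end{proof}

\section{Gradient flow}\label{sec:flow}

We return to real parameters $\theta=(w_1,\dots,w_L)$ and fix generic data. Since $\mu$ is multilinear, $\langle w_l,\nabla_{w_l}\Loss\rangle$ does not depend on $l$. Hence the differences $\|w_l\|^2-\|w_j\|^2$ are constant along the flow, as observed in \cite[Proposition~5.13]{KMMT}. We combine this with the standard length estimate for a gradient flow that satisfies a Polyak--{\L}ojasiewicz inequality.

\begin{lemma}\label{lem:bounded}
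Every forward trajectory of the gradient flow is bounded.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bertini}a) and compactness, there are $\eta,c>0$ with the following property. If $\hat\theta$ is a tuple of unit filters with $\|f(\hat\theta)\|\le\eta$, then $\|(d_{\hat\theta}f)^\top R\|\ge c\|R\|$ for all $R\in\RR^m$.

Consider a nonconstant trajectory starting at $\theta_0$. Along it we have $\Loss>0$ and $\|f(\theta)\|\le\|Y\|+\sqrt{\Loss(\theta_0)}$. By the conservation law, all $\|w_l\|$ are large whenever $\|\theta\|$ is large. Outside a sufficiently large ball, the trajectory therefore satisfies $\|w_l\|\ge1$ for all $l$, and the normalized tuple $\hat\theta=(w_l/\|w_l\|)_l$ satisfies $\|f(\hat\theta)\|\le\eta$.

The $l$-th block of $d_\theta f$ is that of $d_{\hat\theta}f$ multiplied by $\prod_{j\ne l}\|w_j\|\ge1$. Outside the ball we thus have $\|\nabla\Loss\|\ge2c\sqrt\Loss$, and so
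\[
-\frac{d}{dt}\sqrt\Loss=\frac{\|\nabla\Loss\|^2}{2\sqrt\Loss}\ge c\,\|\dot\theta\|.
\]
The total length of the trajectory outside the ball is at most $\sqrt{\Loss(\theta_0)}/c$.
\end{proof}

It follows that the time-one map of the flow is defined everywhere. It is smooth with invertible differential, so preimages of null sets are null.

\begin{lemma}\label{lem:interp}
The initializations whose trajectories converge to a non-pure point of zero loss form a null set.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bertini}c), the real zero set $\mathcal Z$ of $\Loss$ is empty or a manifold of codimension $m$. The points of $\Seg$ that are not regular or have singular image form a variety of dimension at most $n-1$. Apply the theorem on fiber dimensions to $(p,X)\mapsto(X,\chi_X\mu(p))$, with $p$ in that variety. For generic data, the variety meets $f^{-1}(Y)$ in dimension at most $n-1-m$. So the non-pure points form a null subset of $\mathcal Z$.

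We next show that the limit map of the flow is smooth near any $\theta^*\in\mathcal Z$. This is an instance of a general fact \cite{Fal}, but it has a short proof here. Complete $R=Y-f(\theta)$ to analytic coordinates $(R,v)$ near $\theta^*$. The flow becomes
\[
\dot R=-AR,\qquad\dot v=BR,
\]
where $A=2\,df\,df^\top$ and $B$ are analytic matrix functions and $A(\theta^*)$ is positive definite. On a small complex neighborhood of $\theta^*$, the Hermitian part of $A$ is uniformly positive definite and $B$ is bounded. For complex initial values close enough to $\theta^*$, the coordinate $R$ therefore decays exponentially, and the solutions stay in that neighborhood and converge uniformly. So the limit map is holomorphic.

The limit map is the identity on $\mathcal Z$. Hence it is a submersion to $\mathcal Z$ on a real neighborhood of $\theta^*$, and the points of that neighborhood with non-pure limit form a null set. Countably many such neighborhoods cover $\mathcal Z$, and a trajectory converging to a point of $\mathcal Z$ lies in one of them at some integer time. Taking preimages under the iterates of the time-one map finishes the proof.
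\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
By {\L}ojasiewicz's theorem, a bounded gradient trajectory of an analytic function converges to a critical point; see \cite[Theorem~3.2]{DRT}. So Lemma~\ref{lem:bounded} gives the first assertion.

For a $C^1$ map with everywhere invertible differential, the points that converge to a fixed point with an eigenvalue of modulus larger than one form a null set \cite[Theorem~2]{Lee}. We apply this to the time-one map. For almost every initialization, the Hessian at the limit $\theta$ then has no negative eigenvalue. We may also assume that the initial filters have pairwise distinct norms. By the conservation law, $\theta$ has at most one zero filter.

We exclude a single zero filter by projective duality, as is done in \cite{AKR} for large $N$. Suppose that $P_l=0$. The residual is $Y$, and criticality says that $g=g_{X,Y}$ vanishes on $V_l\prod_{i\ne l}P_i$. Replace $P_l$ by a nonzero real $H\in V_l$ to get a point $p\in\Seg$. By Lemma~\ref{lem:bertini}b), we have $g(T_p)\ne0$. So there are $j\ne l$ and a real $H'\in V_j$ with
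\[
b:=g\Big(HH'\prod_{i\ne j,l}P_i\Big)\ne0.
\]
On the plane where layers $l$ and $j$ are $tH$ and $P_j+t'H'$, the quadratic part of $\Loss$ is $Ct^2-2btt'$ for some constant $C$. This form is indefinite, a contradiction. Hence $\mu(\theta)\ne0$.

If $\Loss(\theta)>0$, then $\theta$ is nondegenerate by Theorem~\ref{thm:main}a), so it is a local minimum. By the same theorem, it is pure or has a collision. If $\Loss(\theta)=0$, then $\theta$ is a global minimum, and it is pure for almost every initialization by Lemma~\ref{lem:interp}.
\end{proof}

\end{document}
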